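# Type II chain graph models for categorical data: A short proof of the marginal parametrization and the exact smooth subclass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicolussi and Colombi (*Bernoulli* **23** (2017) 863–883) gave a graphical condition under which a chain graph model of type II, for strictly positive distributions of categorical variables, is a marginal log-linear model and hence smooth. This work gives a short proof of their theorem, with the same marginal sets and the same null parameters. The proof combines the collapsibility of graphical models with the uniqueness of a log-linear fit. It needs only a weaker condition: on a chordless undirected path with at least three vertices, every parent of the second vertex is a parent of one of the two ends. When all variables have at least two levels, this condition is also necessary for smoothness. The converse stated by Nicolussi and Colombi is false, as a graph with six vertices shows.

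*Keywords:* categorical variables; chain graph models; collapsibility; marginal models; smoothness

## 1. Introduction

Chain graphs describe symmetric and directed dependences in a single model. The interpretation introduced in [1] gives the Graphical Models of type II (GMs II). For categorical variables these models can have singular points [5], where the usual asymptotic theory may fail. Marginal log-linear models [3] have no such points, so it is useful to know which GMs II are marginal models.

The main theorem of Nicolussi and Colombi [9, Theorem 4.1] gives a sufficient condition, together with an explicit parametrization. Their proof replaces two of the Markov properties by new lists of independences and shows that the lists are equivalent to the original ones. It then checks a general criterion of [11] through three lemmas and a case analysis on vertices and paths. We know of no other proof.

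The proof given here works with the original Markov properties and uses neither the criterion of [11] nor any result of [9]. The hypothesis enters only once, to show that each chain component is collapsible onto the marginal sets of the parametrization. A single induction, which applies the uniqueness of a log-linear fit twice, then gives the theorem. The argument covers a larger class of graphs. For positive distributions of variables with at least two levels, a separate argument shows that this class gives exactly the smooth GMs II. This corrects Theorem 4.2 of [9].

The tools are classical. The existence and uniqueness of the fit go back to Birch [4]. The criterion for collapsibility, and the fact that fitting then commutes with marginalization, are due to Asmussen and Edwards [2]; see also [7]. Recovering a table from its smaller margins and its remaining interactions is the idea behind [3] and [11]. Factorizations of discrete GMs II are also studied in [10]. For the converse, the closest result is the binary example in [5], and the computation of a tangent space at the uniform distribution is in the spirit of [6].

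Section 2 recalls the facts needed on log-linear models. Section 3 describes the GMs II and the parametrization of [9]. Section 4 states the results and gives the counterexample. The proofs are in the appendices, and that of the main theorem is in Appendix B.

## 2. Marginal log-linear models

Let $X_v$, $v\in V$, be finitely many categorical variables, where $X_v$ has $d_v\ge 2$ levels. All distributions in the models are strictly positive. For $L\subseteq M\subseteq V$, we write $p_M$ for the marginal distribution of $X_M$ and $\boldsymbol\eta_L^M$ for the log-linear interaction of $L$ computed in $p_M$, in any of the usual codings.

A positive function of $x_M$ *factorizes over* a non-empty family $\mathcal A$ of subsets of $M$ if it is a product of positive functions $\psi_A(x_A)$, $A\in\mathcal A$. The log-linear expansion gives

$$
p_M \text{ factorizes over } \mathcal A\iff \boldsymbol\eta_L^M=0 \text{ for every } L\subseteq M \text{ contained in no member of } \mathcal A. \tag{2.1}
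$$

An independence $A\perp B\mid C$ *splits* a set $L$ if $L\subseteq A\cup B\cup C$ and $L$ meets both $A$ and $B$. By (2.1), the independence holds if and only if $\boldsymbol\eta_L^{A\cup B\cup C}=0$ for all the sets $L$ that it splits.

**Lemma 1 (Birch).** *Given $p_M$ and $\mathcal A$, there is exactly one positive distribution $q$ of $X_M$ that factorizes over $\mathcal A$ and satisfies $q_A=p_A$ for all $A\in\mathcal A$.*

We call $q$ the *fit* of $p_M$ over $\mathcal A$. The standard proof is recalled in Appendix A.

A *hierarchical family* is a list of subsets of $V$ that ends with $V$ and in which no set is contained in an earlier one. Let $\mathcal M(L)$ be the first set of the list that contains $L$. A *marginal model* is obtained by setting some of the vectors $\boldsymbol\eta_L^{\mathcal M(L)}$ to zero.

By Theorem 2 of [3], the non-redundant entries of all the $\boldsymbol\eta_L^{\mathcal M(L)}$, $L\ne\varnothing$, map the open probability simplex diffeomorphically onto an open set. Hence a marginal model is *smooth*, that is, a smooth submanifold of the simplex, and the unconstrained parameters are coordinates on it. This is our only use of that theorem.

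## 3. Graphical models of type II

### 3.1. Graph theory

Let $G$ be a chain graph on $V$. Its chain components $T_1,\dots,T_s$ are ordered so that every arrow points to a later component. For a subset $A$ of a component, $\mathrm{pa}(A)$ and $\mathrm{ch}(A)$ are the sets of parents and children of vertices of $A$. The set $\mathrm{nb}(A)$ consists of the vertices outside $A$ that are joined to $A$ by an undirected edge, and $\mathrm{Nb}(A)=A\cup\mathrm{nb}(A)$.

A set is *complete* if any two of its vertices are joined by an undirected edge, and a *clique* is a maximal complete set. An undirected path is *chordless* if only consecutive vertices are adjacent.

When a component $T=T_h$ is under discussion, $P$ is the union of the components that contain a parent of $T$, and $U=T_1\cup\dots\cup T_{h-1}$.

### 3.2. Markov properties

The GM II of $G$ is the set of positive distributions that satisfy, for every component $T$ and every $A\subseteq T$,

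$$
\begin{aligned}
&\text{(C1)} && T\perp U\setminus P\mid P,\\
&\text{(C2a)} && A\perp T\setminus \mathrm{Nb}(A)\mid P\cup\mathrm{nb}(A),\\
&\text{(C3b)} && A\perp P\setminus\mathrm{pa}(A)\mid \mathrm{pa}(A).
\end{aligned}
$$

By the Hammersley–Clifford theorem [8, Proposition 3.8 and Theorem 3.9], (C2a) holds if and only if, for each $x_P$, the distribution $p(x_T\mid x_P)$ factorizes over the complete subsets of $T$.

### 3.3. Marginal sets and null parameters

**Definition 1.** *The closure of $K\subseteq T$ is*

$$
\overline K=\{v\in T:\mathrm{pa}(v)\subseteq\mathrm{pa}(K)\}=T\setminus\bigcup_{u\in P\setminus \mathrm{pa}(K)}\mathrm{ch}(u).
$$

*A set $S\subseteq T$ is closed if $\overline S=S$.*

The closed sets are $T$ and the intersections of the sets $T\setminus\mathrm{ch}(u)$, $u\in P$. The smallest closed set containing $K$ is $\overline K$, and $\mathrm{pa}(\overline K)=\mathrm{pa}(K)$.

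The hierarchical family $\mathcal H_{\mathrm{II}}$ of [9, (4.1)–(4.6)] runs through the components in order. For each $T$, it lists the sets $P\cup S$ with $S$ closed, each before its proper supersets, and then $U\cup T$. A set contained in an earlier one carries no parameter and is omitted.

For a non-empty $L\subseteq V$, let $T$ be the last component that $L$ meets and let $K=L\cap T$. Then

$$
\mathcal M(L)=\begin{cases}P\cup\overline K&\text{if }L\subseteq P\cup T,\\ U\cup T&\text{otherwise.}\end{cases}\tag{3.1}
$$

**Definition 2.** *With this notation, $L$ is free if $K$ is complete and $L\setminus K\subseteq\mathrm{pa}(K)$.*

In [9], the null parameters are indexed by a class $\mathcal D=\bigcup_h(D_h^1\cup D_h^{2^*a}\cup D_h^{3^*b})$, whose definition is recalled in Appendix A. The next lemma, proved there, translates that definition into our notation.

**Lemma 2.** *For a non-empty set $L$, the following are equivalent: $L$ is not free; $L\in\mathcal D$; $L$ is split by one of the statements* (C1), (C2a), (C3b).

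**Example 1.** Take the path $1-2-3-4-5$ and a vertex $0$ with arrows $0\to4$ and $0\to5$. The closed subsets of the second component are $\{1,2,3\}$ and the component itself, so $\mathcal H_{\mathrm{II}}$ consists of $\{0\}$, $\{0,1,2,3\}$ and $V$. The free sets are the six singletons, the four undirected edges, and $\{0,4\}$, $\{0,5\}$, $\{0,3,4\}$, $\{0,4,5\}$.

## 4. The smooth subclass of GMs II

We consider the following condition on $G$:

$$
\mathrm{pa}(c_2)\subseteq\mathrm{pa}(c_1)\cup\mathrm{pa}(c_k)\quad\text{for every chordless undirected path } c_1-\dots-c_k,\ k\ge3. \tag{4.1}
$$

**Theorem 4.1.** *If $G$ satisfies (4.1), its GM II is the marginal model on $\mathcal H_{\mathrm{II}}$ defined by*

$$
\boldsymbol\eta_L^{\mathcal M(L)}=0\qquad\text{for all }L\in\mathcal D.
$$

*In particular, the model is smooth and is parametrized by the $\boldsymbol\eta_L^{\mathcal M(L)}$ with $L$ free.*

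The main theorem of [9] is a special case.

**Corollary 4.1** ([9, Theorem 4.1]). *The conclusion of Theorem 4.1 holds if, in every component $T$, one of the following is true:*

(i) *$\mathrm{nb}(v)$ is complete for every $v\in T$ that has a parent;*

(ii) *whenever $v\in T$ has a parent and $\mathrm{nb}(v)$ is not complete, every non-complete $K\subseteq T$ that meets $\mathrm{nb}(v)$ satisfies $\mathrm{pa}(K)\supseteq\mathrm{pa}(v)$.*

Both results are proved in Appendix B.

Theorem 4.2 of [9] states that a GM II is not smooth when the hypothesis of Corollary 4.1 fails. The next example disproves this.

**Example 2 (Continuation of Example 1).** The vertex $4$ has a parent, and $\mathrm{nb}(4)=\{3,5\}$ is not complete. The non-complete set $K=\{1,3\}$ meets $\mathrm{nb}(4)$ and has no parent. Thus (i) and (ii) both fail.

Here (C1) is void, (C2a) says that $X_1,\dots,X_5$ is a Markov chain given $X_0$, and (C3b) reduces to $\{1,2,3\}\perp 0$. So the model consists of the distributions

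$$
p(x_0)\,p(x_1)\,p(x_2\mid x_1)\,p(x_3\mid x_2)\,p(x_4\mid x_0,x_3)\,p(x_5\mid x_0,x_4).
$$

This is the model of a directed acyclic graph, and it is smooth. The graph also satisfies (4.1), so Theorem 4.1 applies to it.

The argument in [9] infers non-smoothness from the vanishing of one interaction in two different marginals. One of the two constraints may, however, follow from the rest. In this example the interaction of $\{0,1,3\}$ vanishes both in $\{0,1,2,3\}$ and in $V$, and the second constraint is redundant.

The correct converse is the following.

**Theorem 4.2.** *If $G$ does not satisfy (4.1), then, for any numbers of levels $d_v\ge2$, its GM II is not a $C^1$ submanifold in any neighbourhood of the uniform distribution.*

The proof is in Appendix C. Together, Theorems 4.1 and 4.2 show that a GM II is smooth if and only if it is a marginal model, and that both are equivalent to (4.1).

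**Remark 1.** Suppose that (4.1) fails, so that some $u$ is a parent of $c_2$ but not of $c_1$ or $c_k$. Cut the path at the first $c_i$, $i\ge3$, that is not a child of $u$. This gives a chordless path on which $u$ is a parent of every inner vertex and of neither end. Conversely, such a configuration violates (4.1). It is a biflag with a single parent, in the terminology of [1], and the smallest one is the graph of the non-smooth example in [5].

## Appendix A: Proofs of the preliminary lemmas

### Proof of Lemma 1

If $q$ and $q'$ both have the stated properties, then $\log q-\log q'$ is a sum of functions of the $x_A$, $A\in\mathcal A$, and each of these functions has the same mean under $q$ and $q'$. Hence $\sum_x(q-q')(\log q-\log q')=0$. All the terms are non-negative, so $q=q'$.

For existence, maximize the entropy over the compact set of all distributions with margins $p_A$, $A\in\mathcal A$. The maximizer $q$ is positive: otherwise a small step towards $p_M$ would increase the entropy, because $-t\log t$ has slope $+\infty$ at $0$. The Lagrange condition then says that $\log q$ is a sum of functions of the $x_A$. □

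### The class $\mathcal D$

In [9], $\mathcal D$ is the class of sets split by one of the following statements, for some component $T$.

1. The statement (C1).
2. The statements $Q\perp T\setminus\mathrm{ch}(Q)\mid P\setminus Q$, where $Q$ runs through the classes of vertices of $P$ having the same children in $T$.
3. The statements (C2a) for the following sets $A$. Each clique $C_i$ of $T$ is partitioned into $B_{1i}$ and $B_{2i}$. Here $B_{1i}=\{v:\mathrm{Nb}(v)=C_i\}$ if some vertex of this set has a parent, and $B_{1i}=\varnothing$ otherwise. The sets $A$ are the $B_{1i}$ and the sets $A_v=\{v\}\cup(\mathrm{nb}(v)\cap\bigcup_jB_{1j})$, $v\in\bigcup_iB_{2i}$.

### Proof of Lemma 2

Let $T$ be the last component that $L$ meets and let $K=L\cap T$. Only statements attached to $T$ can split $L$. The statement (C1) splits $L$ exactly when $L\not\subseteq P\cup T$, and then $L$ is not free. So assume $L\subseteq P\cup T$.

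A statement in (C3b), or in item 2, can split $L$ only if $L$ contains some $u\in P\setminus\mathrm{pa}(K)$. If there is such a $u$, then $L$ is split by (C3b) with $A=K$, and by item 2 with $Q\ni u$.

A statement in (C2a), and so one in item 3, can split $L$ only if $K$ is not complete. If $v,w\in K$ are not adjacent, then (C2a) splits $L$ for any $A\ni v$ with $\mathrm{Nb}(A)=\mathrm{Nb}(v)$, for instance $A=\{v\}$. Item 3 also contains such a set. If $v$ lies in some $B_{1i}$, take $A=B_{1i}$. Otherwise take $A=A_v$: for each $z\in A_v\setminus\{v\}$, the set $\mathrm{Nb}(z)$ is a clique containing $v$, so $\mathrm{Nb}(z)\subseteq\mathrm{Nb}(v)$. □

## Appendix B: Proof of the main results

Condition (4.1) is used only in the following lemma.

**Lemma 3.** *Assume (4.1), and let $R\subseteq S\subseteq T$ with $R$ closed. If a positive function of $x_S$ factorizes over the complete subsets of $S$, then its sum over $x_{S\setminus R}$ factorizes over the complete subsets of $R$.*

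**Proof.** Let $W$ be a connected component of $S\setminus R$ and let $N=\mathrm{nb}(W)\cap R$. Suppose that two vertices of $N$ are not adjacent. A shortest path between them with its inner vertices in $W$ is chordless. By (4.1), its second vertex lies in $\overline R=R$, a contradiction. So $N$ is complete.

A complete subset of $S$ that meets $W$ lies in $W\cup N$. Summing over $x_W$ therefore replaces the factors that involve $W$ by a single function of $x_N$. Do this for each $W$. □

### Proof of Theorem 4.1

Fix a component $T$. By (2.1) and (3.1), property (C1) for $T$ is equivalent to the vanishing of $\boldsymbol\eta_L^{\mathcal M(L)}$ for the sets $L\not\subseteq P\cup T$ whose last component is $T$. For closed $S\subseteq T$, put

$$
\mathcal A_S=\{P\}\cup\{K\cup\mathrm{pa}(S):K\subseteq S\text{ complete}\}.
$$

By Lemma 2 and (3.1), it remains to prove the equivalence of (a) and (c) below.

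(a) Properties (C2a) and (C3b) hold for $T$.

(b) For every closed $S$, the distribution $p_{P\cup S}$ factorizes over $\mathcal A_S$.

(c) $\boldsymbol\eta_L^{P\cup\overline K}=0$ for every non-free $L\subseteq P\cup T$ with $K=L\cap T\neq\varnothing$.

*(a) implies (b).* By (C2a) and Lemma 3, for each $x_P$ the distribution $p(x_S\mid x_P)$ factorizes over the complete subsets of $S$. By (C3b), it depends on $x_P$ only through $x_{\mathrm{pa}(S)}$, so the factors can be chosen with the same property. Multiply by $p_P$.

*(b) implies (a).* Taking $S=T$ gives (C2a). Taking $S=\overline A$ gives $\overline A\perp P\setminus\mathrm{pa}(A)\mid\mathrm{pa}(A)$, which implies (C3b) for $A$.

*(b) implies (c).* Since $\mathrm{pa}(\overline K)=\mathrm{pa}(K)$, a set $L$ as in (c) lies in no member of $\mathcal A_{\overline K}$. Apply (2.1).

*(c) implies (b).* We use induction on $|S|$. Let $q$ be the fit of $p_{P\cup S}$ over $\mathcal A_S$. We show that $q=p_{P\cup S}$.

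First let $R\subsetneq S$ be closed, and consider the subfamily

$$
\mathcal A'=\{P\}\cup\{K\cup\mathrm{pa}(S):K\subseteq R\text{ complete}\}\subseteq\mathcal A_S .
$$

The margin $q_{P\cup R}$ factorizes over $\mathcal A'$, by Lemma 3 applied at each value of $x_{\mathrm{pa}(S)}$. So does $p_{P\cup R}$, by induction, because $\mathrm{pa}(R)\subseteq\mathrm{pa}(S)$. The two distributions have the same margins on $\mathcal A'$, so Lemma 1 gives $q_{P\cup R}=p_{P\cup R}$.

Thus $q$ and $p_{P\cup S}$ have the same margins on the larger family

$$
\mathcal B=\mathcal A_S\cup\{P\cup R:R\subsetneq S\text{ closed}\},
$$

and $q$ factorizes over $\mathcal B$. Let $L\subseteq P\cup S$ lie in no member of $\mathcal B$, and put $K=L\cap T$. Then:

- $K\neq\varnothing$, because $L\not\subseteq P$;
- $\overline K=S$, because $\overline K\subseteq S$ is closed and $L\subseteq P\cup\overline K$;
- $L$ is not free, because otherwise $L\subseteq K\cup\mathrm{pa}(S)\in\mathcal A_S$.

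So $\boldsymbol\eta_L^{P\cup S}=0$ by (c). By (2.1), $p_{P\cup S}$ also factorizes over $\mathcal B$, and Lemma 1 gives $p_{P\cup S}=q$.

This proves that the two models coincide. The last assertion of the theorem holds because the model is a marginal model (Section 2). □

### Proof of Corollary 4.1

Let $c_1-\dots-c_k$, $k\ge3$, be a chordless path. If $c_2$ has no parent, the inclusion in (4.1) is trivial. Otherwise (i) is impossible, because $\mathrm{nb}(c_2)$ contains the non-adjacent vertices $c_1$ and $c_3$. Then (ii), with $v=c_2$ and $K=\{c_1,c_k\}$, gives the inclusion. □

## Appendix C: Proof of the converse

### Proof of Theorem 4.2

Let $p^0$ be the uniform distribution. Write $p=p^0(1+f)$ and $f=\sum_{L\neq\varnothing}f_L$, where $f_L$ is a function of $x_L$ that sums to zero in each argument. Then $p_M$ is proportional to $1+\sum_{\varnothing\ne L\subseteq M}f_L$. We use $f$ as a coordinate. Let $F$ be the space of those $f$ whose non-free components vanish, and let $\pi$ be the projection onto $F$ that deletes the non-free components. Suppose that the model is a $C^1$ submanifold near $p^0$.

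*The tangent space at $p^0$ is $F$.* Let $L$ be free. By Lemma 2, no statement $A\perp B\mid C$ defining the model splits $L$. Hence, for small $t$, the margin of $p^0(1+tf_L)$ on $A\cup B\cup C$ is a function of $x_{A\cup C}$ alone or of $x_{B\cup C}$ alone. So this line lies in the model, and the tangent space contains $F$.

If $L$ is not free, some defining statement splits it. Then the $L$-component of $\log p_{A\cup B\cup C}$ vanishes on the model. Its derivative at $p^0$ in the direction $f$ is $f_L$, so every tangent vector lies in $F$.

By the inverse function theorem, there is now a Euclidean ball centred at $p^0$ with this property: for every sufficiently small $g\in F$, exactly one distribution of the model in the ball has $\pi f=g$.

*Choice of $g$.* By Remark 1, there are a chordless path $c_1-\dots-c_k$, $k\ge3$, and a vertex $u$ that is a parent of its inner vertices and of neither end. Choose functions $e$ of $x_u$ and $e_i$ of $x_{c_i}$ with mean $0$ and variance $1$ under $p^0$. For a small $t\neq0$, put

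$$
g=\sum_{i=1}^{k-1}t_i\,e_ie_{i+1},\qquad t_1=t\,e,\qquad t_2=\dots=t_{k-1}=t.
$$

Then $g\in F$. Let $p$ be the corresponding distribution of the model.

Let $W=\{u,c_1,\dots,c_k\}$. Permuting the levels of a variable outside $W$ preserves the model and the ball, commutes with $\pi$, and fixes $g$. By uniqueness it fixes $p$. So $p$ is a function of $x_W$ alone, and the variables outside $W$ can be dropped from every conditioning set. Property (C2a) now says that $X_{c_1},\dots,X_{c_k}$ is a Markov chain given $X_u$, and (C3b) gives

$$
\{c_1,c_k\}\perp u. \tag{C.1}
$$

*The contradiction.* Singletons are free, so every variable is uniform under $p$. By (C.1), $f_{\{u,c_1\}}=f_{\{u,c_k\}}=0$. All other non-empty subsets of the triples $\{u,c_i,c_{i+1}\}$ are free, so their components are those of $g$. Hence the margin of $p$ on $\{u,c_i,c_{i+1}\}$ is proportional to $1+t_ie_ie_{i+1}$, and

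$$
\mathrm E(e_{i+1}\mid X_u,X_{c_i})=t_ie_i .
$$

Iterating along the Markov chain gives

$$
\mathrm E(e_1e_k\mid X_u)=t^{k-1}e\;\mathrm E(e_1^2\mid X_u)=t^{k-1}e .
$$

This is not constant, which contradicts (C.1). □

## References

[1] Andersson, S.A., Madigan, D. and Perlman, M.D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Stat.* **28** 33–85.

[2] Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70** 567–578.

[3] Bergsma, W.P. and Rudas, T. (2002). Marginal models for categorical data. *Ann. Statist.* **30** 140–159.

[4] Birch, M.W. (1963). Maximum likelihood in three-way contingency tables. *J. R. Stat. Soc. Ser. B* **25** 220–233.

[5] Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15** 736–753.

[6] Evans, R.J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* **46** 2623–2656.

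[7] Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18** 790–805.

[8] Lauritzen, S.L. (1996). *Graphical Models*. New York: Oxford Univ. Press.

[9] Nicolussi, F. and Colombi, R. (2017). Type II chain graph models for categorical data: A smooth subclass. *Bernoulli* **23** 863–883.

[10] Peña, J.M. (2015). Factorization, inference and parameter learning in discrete AMP chain graphs. Available at arXiv:1501.06727.

[11] Rudas, T., Bergsma, W.P. and Németh, R. (2010). Marginal log-linear parameterization of conditional independence models. *Biometrika* **97** 1006–1012.
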